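\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\one}{\mathbf{1}}

\title{Inconsistent feasibility for metric projections in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a Hilbert space, a composition of projections onto closed convex sets has a fixed point if one of the sets is bounded (Gubin, Polyak and Raik) and is always asymptotically regular (Bauschke). We determine all uniformly convex and uniformly smooth Banach spaces in which each of these theorems holds. The second holds exactly in Hilbert spaces and in planes. The first holds exactly in the spaces whose norm is Euclidean along weakly null sequences, in a sense that we make precise; in every other space, some composition of projections onto bounded sets does not even have approximate fixed points. In $\ell^p$ and $L^p$, $p\neq2$, three bounded sets suffice.
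\end{abstract}

\section{Introduction}\label{intro}

Three properties of a self-mapping $T$ of a normed space $X$ are basic to the study of its iterates. The mapping may have a fixed point; it may have {\it zero displacement}, meaning that $\inf_{x\in X}\|x-Tx\|=0$; and it may be {\it asymptotically regular} \cite{BroPet66}, meaning that
$$\lim_{n\to\infty}\|T^nx-T^{n+1}x\|=0$$
for every $x\in X$. The second property follows from either of the other two.

We are concerned with the mapping
$$T:=P_{C_m}\circ\ldots\circ P_{C_1},$$
where $C_1,\ldots,C_m$ are closed, convex, nonempty sets and $P_C$ denotes the metric projection onto $C$. Suppose first that $X$ is a Hilbert space. If the sets have a common point, the iterates of $T$ converge weakly to one \cite{Bre65}. The theory of {\it inconsistent feasibility}, in which no common point is assumed, rests on two theorems. Gubin, Polyak and Raik \cite{GubPolRai67} proved that $T$ has a fixed point as soon as one of the sets is bounded. Bauschke \cite{Bau03}, settling the zero displacement conjecture of \cite{BauBorLew97}, proved that $T$ is asymptotically regular for arbitrary sets. The latter theorem was extended to firmly nonexpansive mappings in \cite{BauMarMofWan12} and to averaged mappings in \cite{BauMou20}. It was made quantitative by Kohlenbach \cite{Koh19} and by Sipo\c s \cite{Sip20,Sip23}, who first bound the norms of approximate fixed points of the composition and then turn these bounds into rates of asymptotic regularity.

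All of this work takes place in Hilbert spaces. Metric projections, however, are well defined and uniformly continuous on bounded sets in every uniformly convex Banach space, and one would like to know how much of the theory survives there. Two sets cause no difficulty for asymptotic regularity: the lengths of the steps decrease, and uniform convexity does the rest. (For convergence in the case of two subspaces of a finite-dimensional space, see the theorem of Stiles discussed in \cite{BarLug23}.) For three or more sets we know of no earlier answer, even in $L^p$. The mapping $T$ need not be nonexpansive or compact, so the standard fixed point theorems do not apply, and its fixed points have no variational description already in Hilbert spaces \cite{BaiComCom12}. The closest result that we know is due to Lytchak and Petrunin \cite{LytPet21}, who showed that asymptotic regularity may fail in Hadamard spaces. There the projections remain nonexpansive, so for bounded sets the existence of fixed points is not at issue.

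In this paper we settle the three questions for every uniformly convex and uniformly smooth Banach space. Bauschke's theorem holds exactly in Hilbert spaces and in planes (Theorem~\ref{thm-unb}). In any other space, zero displacement fails for three parallel lines and asymptotic regularity fails for a family of segments with a common point. In particular, the rates of \cite{Koh19,Sip20} have no counterpart for metric projections there. This part is a fairly direct consequence of a theorem of James \cite{Jam47}.

Our main result, Theorem~\ref{thm-main}, concerns bounded sets, where Brouwer's theorem rules out any finite-dimensional obstruction. We show that the theorem of Gubin, Polyak and Raik holds in $X$ if and only if weakly null sequences satisfy the parallelogram law in the limit and, for weakly null $(u_n)$, the limiting behaviour of $\|x+u_n\|$ is determined by $x$ and by that of $\|u_n\|$. Some spaces of this kind are not isomorphic to a Hilbert space. In every space which is not of this kind, there are finitely many bounded sets for which $\inf_x\|x-Tx\|>0$.

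The fixed point half, Theorem~\ref{thm-cyc}, is proved by a Galerkin argument of the type used for pseudomonotone operators \cite{Brz68}. For the converse, Proposition~\ref{prop-sys} finds infinitely many directions in which three projections produce a drift, and Proposition~\ref{prop-att} shows that convex sets can switch these drifts on and off. This lets us imitate, in Theorem~\ref{thm-pos}, a mapping without approximate fixed points. Such mappings go back to Benyamini and Sternfeld \cite{BenSte83}, and ours (Lemma~\ref{lem-W}) is modelled on the construction of Lin and Sternfeld \cite{LinSte85} on an infinite fan of triangles. Finally, Pierra's product space device \cite{Pie84} brings the number of sets down to the optimal value of three in $\ell^p$ and $L^p$ (Theorem~\ref{thm-lp}). In general we only bound this number by an absolute constant.

\section{Main results}\label{sec:main}

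We first fix notation. Throughout, $\N=\{0,1,\ldots\}$, $t_+:=\max(t,0)$, and $X$ is a real Banach space which is uniformly convex and uniformly smooth. Sets onto which we project are always closed, convex and nonempty. A {\it product of projections} is a finite composition of metric projections, and it has {\it positive displacement} if it does not have zero displacement.

The following facts are standard (see \cite{BenLin00,Cio90}). The duality mapping $J:X\to X^*$, which is the derivative of $\|\cdot\|^2/2$, is homogeneous and uniformly continuous on bounded sets. It is also uniformly monotone on bounded sets: if $x$ and $y$ stay bounded and $\langle Jx-Jy,x-y\rangle\to0$, then $x-y\to0$. Each $P_C$ is bounded and uniformly continuous on bounded sets, and a point $p\in C$ equals $P_Cx$ if and only if
\begin{equation}\label{vi}
\langle J(x-p),c-p\rangle\leq0\quad\text{for all }c\in C.
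\end{equation}

We write $x\perp y$ if $\|x+ty\|\geq\|x\|$ for all $t\in\R$, or equivalently if $\langle Jx,y\rangle=0$. If $Y$ is a closed subspace, then $P_Y(tx+y)=tP_Yx+y$ for $t\in\R$ and $y\in Y$. Also, $x-P_Yx\perp Y$, and $P_Yx=0$ if and only if $x\perp Y$. Since $\langle Jx-J(x-P_Yx),P_Yx\rangle=\langle Jx,P_Yx\rangle$, uniform monotonicity shows that
\begin{equation}\label{small}
\|P_Yx\|\to0\quad\text{as}\quad\|(Jx)|_Y\|\to0,\quad\text{uniformly in $Y$ and in bounded $x$.}
\end{equation}

James \cite{Jam47} proved that a normed space of dimension at least three is an inner product space if $a\perp w$ and $b\perp w$ always imply $a+b\perp w$. If this implication fails for $a$, $b$, $w$, then $v:=P_{\R w}(a+b)$ satisfies
$$v\neq0,\qquad a\perp v,\qquad b\perp v,\qquad a+b-v\perp v.$$
We call such an $(a,b,v)$ a {\it twisted triple}, and we always order it so that $\|a\|\leq\|b\|$. Since $P_{\R v}(a+b)=v$, we have $a\neq0$ and $a\neq-b$, so by strict convexity
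\begin{equation}\label{pos}
\langle Ja,a\rangle>0,\qquad\langle Jb,a+b\rangle>0.
\end{equation}
For instance, if $1<p<\infty$, $p\neq2$ and $\lambda:=2^{1/(p-1)}$, then
\begin{equation}\label{ex}
a=(\lambda,-1,-1),\qquad b=(-1,\lambda,-1),\qquad v=(\lambda-2)(1,1,1)
\end{equation}
is a twisted triple in the three-dimensional space $\ell^p_3$.

These notions already suffice to determine the scope of Bauschke's theorem.

\begin{theorem}\label{thm-unb}
The following are equivalent:
\begin{enumerate}[(a)]
\item $X$ is a Hilbert space or $\dim X\leq2$;
\item every product of projections is asymptotically regular;
\item every product of three projections onto parallel lines has zero displacement;
\item every product of projections onto segments containing $0$ is asymptotically regular.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (b) implies (c) and (d). Suppose that (a) fails. Take a twisted triple $(a,b,v)$, and put $L:=\R v$ and $T:=P_LP_{L+a+b}P_{L+a}$. A point $y\in L$ is sent in turn to $y+a$, $y+a+b$ and $y+v$. Moreover, $T$ commutes with translations along $L$. If $\|x_n-Tx_n\|\to0$, we may therefore assume that $Tx_n=0$ for all $n$. Then $x_n\to0$ and $T0=0$, whereas $T0=v$. So (c) fails.

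Next, put $v_1:=v+\eps a$ and $v_2:=v+\eps(a+b)$. By \eqref{small}, as $\eps\downarrow0$,
$$P_{\R v_1}v=v_1-\eps P_{\R v_1}a=(1+o(\eps))v_1,\qquad P_{\R v_2}v_1=v_2-\eps P_{\R v_2}b=(1+o(\eps))v_2,$$
while $P_Lv_2=(1+\eps)v$. Thus a product of projections onto three lines through $0$ multiplies $v$ by a factor greater than $1$. If $u$, $u'$ are unit vectors with $\|u-u'\|<1/2$, then $P_{\R u'}u$ is a positive multiple of $u'$. By giving $L$ a half turn in small steps, we can therefore send $v$ to a negative multiple of itself. Combining the two constructions, we get a product of projections onto lines through $0$ which sends $\pm v$ to $\mp\mu v$, where $\mu\geq1$. Replace the lines by sufficiently long segments and append the projection onto $[-v,v]$. The resulting product interchanges $v$ and $-v$, so (d) fails.

It remains to derive (b) from (a). For Hilbert spaces this is \cite{Bau03}, so let $X=\R^2$. We use the {\it antinorm} $|y|:=\sup\{\det(y,x)\mid\|x\|\leq1\}$, in which projections are known to be nonexpansive \cite{Kar72,MarSwa06}. It is a copy of the dual norm, hence uniformly convex and uniformly smooth. Let $J'$ be its duality mapping. For $x\neq0$, each of the conditions $\langle Jx,y\rangle=0$ and $\langle J'y,x\rangle=0$ says that $\det(y,x)=\pm|y|\,\|x\|$. As functions of $y$, the two pairings thus vanish on the same line. They have the same sign at $y=x$ and at $y=-x$, hence everywhere. So \eqref{vi} gives $\langle J'(c-P_Cx),x-P_Cx\rangle\leq0$ for $c\in C$, and adding two such inequalities yields
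$$|P_Cx-P_Cy|^2\leq\langle J'(P_Cx-P_Cy),x-y\rangle.$$
It follows that
\begin{equation}\label{sne}
|P_Cx-P_Cy|\leq|x-y|,\qquad 2|P_Cx-P_Cy|\leq|(x-y)+(P_Cx-P_Cy)|.
\end{equation}

Let $T=P_{C_m}\cdots P_{C_1}$ and $x\in X$. Put $x_n^0:=T^nx$, $x_n^i:=P_{C_i}x_n^{i-1}$ and $d_n^i:=x_{n+1}^i-x_n^i$, so that $d_n^m=d_{n+1}^0$. By \eqref{sne}, the sequences $(|d_n^i|)_n$ have a common limit $d$, and by uniform convexity $d_n^i-d_n^{i-1}\to0$. Summing over $n$, we get $x_n^i-x_n^{i-1}=o(n)$. We also get, as in \cite{BruRei77}, that for each $k$,
$$|x_k^0-x_0^0|\geq\lim_{n\to\infty}|x_{n+k}^0-x_n^0|=kd.$$
Suppose that $d>0$. Then $|x_n^i|\to\infty$ and $x_n^i/|x_n^i|-x_n^{i-1}/|x_n^{i-1}|\to0$. Fix $c_i\in C_i$. By uniform smoothness, $|z-c_i|=|z|-\langle J'z,c_i\rangle/|z|+o(1)$ as $|z|\to\infty$. Hence $|x_n^i-c_i|\leq|x_n^{i-1}-c_i|$ implies $|x_n^i|\leq|x_n^{i-1}|+o(1)$. It follows that $|x_n^0|=o(n)$, a contradiction. So $d=0$.
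\end{proof}

For bounded sets, the relevant condition involves only weakly null sequences. It is akin to the conditions on such sequences studied by Kalton and Werner \cite{KalWer95}.

\begin{definition}\label{def-ae}
The space $X$ is called {\bf asymptotically Euclidean} if for all weakly null sequences $(u_n)$, $(v_n)$ in $X$ and all $x\in X$:
\begin{enumerate}
\item[(E1)] $\|u_n+v_n\|^2+\|u_n-v_n\|^2-2\|u_n\|^2-2\|v_n\|^2\to0$;
\item[(E2)] if $\|u_n\|-\|v_n\|\to0$, then $\|x+u_n\|-\|x+v_n\|\to0$.
\end{enumerate}
\end{definition}

Let $H$ be an infinite-dimensional Hilbert space and $1<p<\infty$, $p\neq2$. Finite-dimensional spaces, $H$ and $\R\oplus_pH$ are asymptotically Euclidean. So is the $\ell^2$-sum of finite-dimensional spaces $\ell^{p_n}_{k_n}$ with $p_n\to2$, which is not isomorphic to a Hilbert space if $k_n^{|1/2-1/p_n|}\to\infty$. The space $\ell^p$ satisfies (E2) but not (E1). The space $(\R\oplus_pH)\oplus_2H$, which has a Hilbert hyperplane, satisfies (E1) but not (E2).

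Fix a free ultrafilter $\mathcal U$ on $\N$, and let $\widetilde X\supseteq X$ be the corresponding ultrapower. It is uniformly convex and uniformly smooth, and $\langle J[x_n],[y_n]\rangle=\lim_{\mathcal U}\langle Jx_n,y_n\rangle$. Let $N\subseteq\widetilde X$ be the linear subspace consisting of the classes of weakly null sequences. Then $x\perp N$ for all $x\in X$. By passing to subsequences, one sees that (E1) holds if and only if $N$ is an inner product space, and that (E2) holds if and only if
\begin{equation}\label{e2}
\|x+u\|=\|x+v\|\quad\text{for all $x\in X$ and all $u$, $v\in N$ with $\|u\|=\|v\|$.}
\end{equation}

\begin{theorem}\label{thm-cyc}
Let $X$ be asymptotically Euclidean, and let at least one of the sets $C_1,\ldots,C_m$ be bounded. Then $P_{C_m}\circ\ldots\circ P_{C_1}$ has a fixed point.
\end{theorem}

\begin{proof}
We take indices modulo $m$, and look for a {\it cycle}, that is, for points with $x_i=P_{C_i}x_{i-1}$ for all $i$. Choose $c_i\in C_i$, and define compact convex subsets of $C_i$ by
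$$C_i^0:=\{c_i\},\qquad C_i^{n+1}:=\overline{\operatorname{conv}}\left(C_i^n\cup P_{C_i}(C_{i-1}^n)\right).$$
Let $C_i'$ be the closure of $\bigcup_nC_i^n$, so that $P_{C_i}(C'_{i-1})\subseteq C_i'$.

By Schauder's theorem, the sets $C_1^n,\ldots,C_m^n$ have a cycle $x_1^n,\ldots,x_m^n$. These cycles are uniformly bounded, since one of the $C_i$ is bounded and $\|x_i^n-x_{i-1}^n\|\leq\|c_i-x_{i-1}^n\|$. Passing to a subsequence, we may assume that $(x_i^n)_n$ converges weakly to some $x_i\in C_i'$. Put
$$g_i:=x_{i-1}-x_i\in X,\qquad u_i:=[x_i^n-x_i]\in N,\qquad w_i:=u_{i-1}-u_i.$$
Taking limits in \eqref{vi}, first for $c\in\bigcup_nC_i^n$, we get
\begin{equation}\label{vil}
\langle J(g_i+w_i),c-x_i-u_i\rangle\leq0\quad\text{for all }c\in C_i'.
\end{equation}
For $c=x_i$ this gives $\langle J(g_i+w_i),u_i\rangle\geq0$, so $\|g_i+w_i+tu_i\|\geq\|g_i+w_i\|$ for all $t\geq0$.

By \eqref{e2}, for $u\in N$ the number $\|g_i+u\|$ is a function of $\|u\|$. This function is strictly increasing, because for $u\neq0$ the function $t\mapsto\|g_i+tu\|^2$ is even and strictly convex. Therefore $\|w_i+tu_i\|\geq\|w_i\|$ for all $t\geq0$. So the inner product of $w_i$ and $u_i$ in $N$ is nonnegative, and
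$$\|u_{i-1}\|^2\geq\|u_i\|^2+\|w_i\|^2.$$
Summing over $i$, we find that every $w_i$ is zero. As $g_i\perp u_i$, \eqref{vil} now says that $x_i=P_{C_i'}x_{i-1}$. Since $P_{C_i}x_{i-1}\in C_i'\subseteq C_i$, we conclude that $x_i=P_{C_i}x_{i-1}$.
\end{proof}

We turn to the converse. The first step is to find infinitely many almost twisted triples that do not interfere with each other.

\begin{definition}\label{def-sys}
Let $M\geq1$ and $\delta\geq0$. An {\bf $(M,\delta)$-system} consists of a weakly null sequence $(e_n)$ in $X$, biorthogonal functionals $(e_n^*)$ in $X^*$ and vectors $a_n$, $b_n\in X$ such that, with $Y$ the closed linear span of $(e_n)$, we have for all $n$:
\begin{enumerate}[(i)]
\item $\|e_n\|$, $\|e_n^*\|$, $\|a_n\|$, $\|b_n\|\leq M$;
\item $\langle Ja_n,a_n\rangle\geq1/M$ and $\langle Jb_n,a_n+b_n\rangle\geq1/M$;
\item $a_n\perp Y$, $b_n\perp Y$ and $\|P_Y(a_n+b_n)-e_n\|\leq\delta$.
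\end{enumerate}
\end{definition}

\begin{proposition}\label{prop-sys}
If $X$ is not asymptotically Euclidean, then there is an $M\geq1$ such that $X$ has an $(M,\delta)$-system for every $\delta>0$.
\end{proposition}

\begin{proof}
We claim that $\widetilde X$ contains a twisted triple $(a,b,v)$ with $v\in N$. Otherwise, for each $w\in N$, the set of all $z\in\widetilde X$ with $z\perp w$ is closed under addition. Since $X$ is reflexive and infinite-dimensional, it contains a normalized weakly null basic sequence, and three disjoint subsequences of it show that $\dim N\geq3$. By James's theorem, $N$ is an inner product space. Any two vectors of equal norm in $N$ lie on a circle $t\mapsto u(t)$ in $N$ centred at $0$. For $x\in X$ we have $x\perp u'(t)$ and $u(t)\perp u'(t)$, so $x+u(t)\perp u'(t)$. This says that $\|x+u(t)\|^2$ has derivative zero, and \eqref{e2} follows. Thus $X$ is asymptotically Euclidean, a contradiction which proves the claim.

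Choose representatives $(a_n)$, $(b_n)$, $(e_n)$ of $a$, $b$, $v$, with $(e_n)$ weakly null, and put $c_n:=a_n+b_n-e_n$. Let $(\vp_n)$ stand for any of the three sequences $(Ja_n)$, $(Jb_n)$, $(Jc_n)$. After passing to a subsequence, we may assume that $\langle\vp_n,e_n\rangle\to0$, that $(\vp_n)$ has a weak limit $\vp$, and that $\inf_n\|e_n\|>0$. By the Bessaga--Pe\l czy\'nski selection principle we may also assume that $(e_n)$ is basic, so that it has a bounded sequence of biorthogonal functionals in $X^*$. In view of \eqref{pos}, we may finally assume that for some $M\geq2$, (i) and (ii) hold with $M/2$ in place of $M$. All of this is inherited by subsequences.

Given $\theta>0$, we extract a further subsequence, relabelled, such that
\begin{equation}\label{decay}
|\langle\vp_n,e_k\rangle|<\theta2^{-k}\quad\text{for all }n,\,k\in\N.
\end{equation}
To do so, choose the $k$th term so far out that $|\langle\vp,e_k\rangle|<\theta2^{-k}$, that $|\langle\vp_n,e_k\rangle|<\theta2^{-k}$ for $n\leq k$, and that $|\langle\vp_k,e_l\rangle|<\theta2^{-l}$ for $l<k$. The last requirement can be met because the weak limit $\vp$ satisfies it.

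Let $Y$ be the closed span of this subsequence. By \eqref{decay} and (i), $\|\vp_n|_Y\|\leq2M\theta$. By \eqref{small}, the vectors $P_Ya_n$, $P_Yb_n$, $P_Yc_n$ are as small as we wish, uniformly in $n$, if $\theta$ is small enough. The vectors $a_n':=a_n-P_Ya_n$ and $b_n':=b_n-P_Yb_n$ satisfy $a_n'\perp Y$, $b_n'\perp Y$ and
$$P_Y(a_n'+b_n')-e_n=P_Yc_n-P_Ya_n-P_Yb_n.$$
For small $\theta$, they therefore satisfy (i)--(iii).
\end{proof}

We now describe the mapping that the projections will imitate. Let $\one_n$ denote the $n$th unit vector of $\ell^1$, and put
$$\Delta:=\Big\{y\in\ell^1\ \Big|\ y_n\geq0\text{ for all }n,\ \sum_ny_n\leq1\Big\},\qquad\sigma_n(y):=y_n+y_{n+1}.$$
Note that
\begin{equation}\label{disj}
\sigma_n(y)+\sigma_l(y)\leq1\quad\text{for $y\in\Delta$ and $|n-l|\geq2$.}
\end{equation}
Let $\gamma:\R\to\Delta$ be the path which equals $\one_0$ on $(-\infty,0]$ and runs affinely from $\one_n$ to $\one_{n+1}$ on $[n,n+1]$. Put $\chi(t):=\min(1,(4-t)_+)$.

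Let $\Omega$ be the set of sequences $\omega$ in $[0,1]$ which vanish outside some pair of consecutive indices. Define $F:\Omega\to\Delta$ by $F(0):=\one_0$ and, for $\omega\neq0$, by
$$F(\omega):=\begin{cases}
\max(-s,\chi(t))\,\gamma(0),&\text{if }s\leq0,\\
\max(s,\chi(t))\,\gamma(t-4),&\text{if }0\leq s\leq1,\\
\gamma(t+8s-12),&\text{if }s\geq1,
\end{cases}
\qquad\text{where }s:=3\max_n\omega_n-1,\quad t:=\frac{\sum_nn\omega_n}{\sum_n\omega_n}.$$
The formulas agree for $s=0$ and for $s=1$, and $F(\omega)\to\one_0$ as $\omega\to0$. So $F$ is continuous on each of the squares that make up $\Omega$. Given $\eta\in(0,1/100]$, we define $W:\Delta\to\Delta$ by
$$W(y):=F(\omega(y)),\qquad\omega_n(y):=\frac{(\sigma_n(y)-1+\eta)_+}\eta.$$
Here $\omega(y)\in\Omega$ by \eqref{disj}.

\begin{lemma}\label{lem-W}
For all $y\in\Delta$, $\|W(y)-y\|_\infty\geq\eta/24$.
\end{lemma}

\begin{proof}
Suppose not, so that $|\sigma_n(W(y))-\sigma_n(y)|<\eta/12$ for all $n$. Put $\omega:=\omega(y)$, and note that $\omega_n>0$ implies $|t-n|<1$.

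Assume first that $W(y)=\gamma(\tau)$ for some $\tau\geq0$, and let $n:=\lfloor\tau\rfloor$. Then $\sigma_n(W(y))=1$, so $\omega_n>11/12$ and $s>7/4$. Hence $\tau=t+8s-12>t+2>n+1$, a contradiction.

If $W(y)$ does not lie on $\gamma$, then $\omega\neq0$, $s<1$ and $t>3$. In this case $W(y)$ is supported on indices smaller than $t-3$. For an $n$ with $\omega_n>0$ we get $\sigma_n(W(y))=0$ and $\sigma_n(y)>1-\eta$, again a contradiction.
\end{proof}

Next we break $W$ into pieces that have convex coefficients. By a {\it switch} we mean a triple $(h,I,k)$, where $I\subseteq\N$ contains no two consecutive integers, $k:I\to\N$ is arbitrary, and $h:\R^2\to\R$ is a convex function with
\begin{equation}\label{gate}
h(\sigma,\sigma')\leq\sigma-1+6\eta\quad\text{on }[0,1]^2.
\end{equation}
We write $h_n:=h(\sigma_n,\sigma_{n+1})$. For $\nu>0$, an {\it elementary field of exponent $\nu$} is a mapping $E:\Delta\to\ell^1$ of the form
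\begin{equation}\label{elem}
E(y)=\lambda\sum_{n\in I}h_n(y)_+^\nu\,\one_{k(n)},
\end{equation}
where $\lambda\in\R$ and $(h,I,k)$ is a switch. Powers of sequences are taken coordinatewise.

\begin{lemma}\label{lem-dec}
For all $\nu$, $\delta>0$ there are elementary fields $E_1,\ldots,E_q$ of exponent $\nu$, with $q\leq154$, such that
$$\Big\|W(y)^\nu-\one_0-\sum_{i=1}^qE_i(y)\Big\|_1\leq\delta\quad\text{for all }y\in\Delta.$$
\end{lemma}

\begin{proof}
For $\omega\in\Omega$ we have the telescoping identity
$$F(\omega)^\nu-\one_0=\sum_{n\in\N}\left(F(\omega_n\one_n+\omega_{n+1}\one_{n+1})^\nu-F(\omega_{n+1}\one_{n+1})^\nu\right).$$
Take $\omega=\omega(y)$. The $n$th term is supported on the index $0$ and the indices from $n-4$ to $n+5$. Each of these at most $11$ coordinates has the form $g(\sigma_n(y),\sigma_{n+1}(y))$, where $g$ is continuous on $[0,1]^2$ and vanishes when its first argument is at most $1-\eta$. For $n\geq5$, the $11$ functions $g$ do not depend on $n$. We treat $n=0,\ldots,4$ separately and split the other $n$ according to parity. This expresses $W(y)^\nu-\one_0$ as a sum of at most $77$ mappings of the form
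$$\sum_{n\in I}g(\sigma_n(y),\sigma_{n+1}(y))\,\one_{k(n)},$$
where $I$ contains no two consecutive integers.

We approximate each $g$ uniformly on $[0,1]^2$ by a smooth function on $\R^2$ with compact support in the half-plane $\sigma>1-2\eta$. By \eqref{disj}, at most one $n\in I$ has $\sigma_n(y)>1-2\eta$, so the corresponding mapping is approximated uniformly in the norm of $\ell^1$. It thus suffices to show that, for such a smooth $g$, the mapping is a sum of two elementary fields.

Put $\bar h(\sigma,\sigma'):=\sigma-1+3\eta+\eta(\sigma^2+\sigma'^2)$. This function has Hessian $2\eta$ times the identity, and it exceeds $\eta$ on the half-plane. For large $\Lambda$, let $h:=(\bar h^\nu+g/\Lambda)^{1/\nu}$ on the half-plane and $h:=\bar h$ elsewhere. As $\Lambda\to\infty$, $h-\bar h$ tends to zero uniformly, together with its first and second derivatives. So for large $\Lambda$ both $h$ and $\bar h$ are convex and satisfy \eqref{gate}, and $g=\Lambda h_+^\nu-\Lambda\bar h_+^\nu$.
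\end{proof}

Given an $(M,\delta)$-system, we carry these objects over to $X$. We put
$$\eta:=\frac1{100M^3},$$
define $Q:\ell^1\to Y$ by $Q\one_n:=e_n$, and let $K:=Q(\Delta)$. As $(e_n)$ is weakly null, $Q$ is weak$^*$-to-weak continuous, so the convex set $K$ is weakly compact, hence closed and bounded. Since $Q$ is injective, we may regard mappings defined on $\Delta$ as defined on $K$. By Lemma~\ref{lem-W} and $\|e_n^*\|\leq M$,
\begin{equation}\label{rho}
\|QW(y)-y\|\geq\rho:=\frac\eta{24M}\quad\text{for all }y\in K.
\end{equation}
We extend $\sigma_n$ to $X$ as $e_n^*+e_{n+1}^*$. For each switch, the functions $h_n$ are then convex on $X$, and Lipschitz on bounded sets with constants independent of $n$.

For $r>0$, let $K_r$ be the set of points of $Y$ at distance at most $r$ from $K$. We call an $X$-valued mapping $\xi$ {\it attainable} if, for some $r>0$, it is defined and Lipschitz on $K_r$ and there are sets $A_\eps$, $B_\eps$ such that
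$$P_{B_\eps}P_{A_\eps}y=y+\eps\xi(y)+o(\eps)\quad\text{as $\eps\downarrow0$, uniformly for }y\in K_r.$$

\begin{proposition}\label{prop-att}
For every $(M,\delta)$-system, the following mappings are attainable:
\begin{enumerate}[(a)]
\item $y\mapsto y_*-y$, where $y_*\in Y$;
\item $y\mapsto\lambda(a_0+b_0)$, where $\lambda\in\R$;
\item $y\mapsto\lambda\sum_{n\in I}h_n(y)_+\,(a_{k(n)}+b_{k(n)})$, where $\lambda\in\R$ and $(h,I,k)$ is a switch.
\end{enumerate}
In (c), for small $r$, at most one term is nonzero at each point of $K_r$.
\end{proposition}

\begin{proof}
(a) Let $g:=a_0/\|a_0\|$ and $R:=\eps^{-2}$. Let $A_\eps$ be the closed ball with centre $y_*-Rg$ and radius $(1-\eps)R$, and let $B_\eps:=Y$. Since $g\perp Y$, the ball does not meet $Y$. The projection onto it is radial, so for bounded $y\in Y$,
$$P_{B_\eps}P_{A_\eps}y=y_*+\frac{(1-\eps)R}{\|y-y_*+Rg\|}(y-y_*)=y+\eps(y_*-y)+O(\eps^2).$$

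(b) Take $A_\eps:=Y+\eps\lambda a_0$ and $B_\eps:=Y+\eps\lambda(a_0+b_0)$.

(c) We shall only use (i), (ii) and the relations $a_n\perp Y$, $b_n\perp Y$, all of which survive a change of sign of both $a_n$ and $b_n$. Since we can also rescale $\eps$, we may assume that $\lambda=1$. By \eqref{disj} and \eqref{gate}, on $K$ we have $h_n\leq6\eta$ and $h_n+h_l\leq12\eta-1$ for distinct $n$, $l\in I$. Choose $r$ so that
\begin{equation}\label{margin}
h_n\leq7\eta\quad\text{and}\quad h_n+h_l\leq-\frac12\quad\text{on $K_r$, for distinct }n,\,l\in I.
\end{equation}
Then at most one term of the sum is nonzero at each point of $K_r$, and so the sum is Lipschitz there. Put
\begin{align*}
A_\eps&:=\left\{x\in X\mid\langle Ja_{k(n)},x\rangle\geq\eps\langle Ja_{k(n)},a_{k(n)}\rangle h_n(x)\text{ for all }n\in I\right\},\\
B_\eps&:=\left\{x\in X\mid\langle Jb_{k(n)},x\rangle\geq\eps\langle Jb_{k(n)},a_{k(n)}+b_{k(n)}\rangle h_n(x)\text{ for all }n\in I\right\}.
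\end{align*}
By (ii), these sets are closed and convex and contain $0$.

Let $y\in K_r$. All the left-hand sides above vanish at $y$. If $h_n(y)\leq0$ for all $n\in I$, then $y\in A_\eps\cap B_\eps$ and there is nothing to prove. Otherwise, let $n\in I$ be the index with $\tau:=h_n(y)>0$, and write $a:=a_{k(n)}$, $b:=b_{k(n)}$. By (i) and (ii), $\|a\|$ and $\|b\|$ lie between $1/(2M^2)$ and $M$. The estimates that follow are uniform in $y$ and $n$.

Consider the points $x=y+\eps\tau z$ with $\|z\|\leq3M$. For small $\eps$ they satisfy all the constraints with index $l\neq n$, in both sets. Indeed, $h_l(x)\leq-1/3$ by \eqref{margin}, so the right-hand side is at most $-\eps/(3M)$, while the left-hand side has absolute value at most
$$3M^2\eps\tau\leq21M^2\eta\eps<\frac\eps{3M}.$$
Moreover, $h_n(x)=\tau(1+O(\eps))$. So the constraints with index $n$ in $A_\eps$ and in $B_\eps$ read, respectively,
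\begin{equation}\label{resc}
\langle Ja,z\rangle\geq\|a\|^2+O(\eps)\qquad\text{and}\qquad\langle Jb,z-a\rangle\geq\|b\|^2+O(\eps).
\end{equation}

Write $P_{A_\eps}y=y+\eps\tau z_1$. The first inequality in \eqref{resc} is satisfied by a vector of the form $(1+O(\eps))a$, so $\|z_1\|\leq\|a\|+O(\eps)$. It is also satisfied by $z_1$, so $\|a+z_1\|\geq2\|a\|+O(\eps)$. By uniform convexity, $z_1=a+o(1)$.

Now write $P_{B_\eps}P_{A_\eps}y=y+\eps\tau(z_1+z_2)$. The second inequality in \eqref{resc} is satisfied by a vector of the form $z_1+(1+o(1))b$, so $\|z_2\|\leq\|b\|+o(1)$. It is also satisfied by $z_1+z_2$, so $\langle Jb,z_2\rangle\geq\|b\|^2+o(1)$. As before, $z_2=b+o(1)$. Hence $P_{B_\eps}P_{A_\eps}y=y+\eps\tau(a+b)+o(\eps)$.
\end{proof}

The sets just constructed need not be bounded, and they control only the points near $K$. Neither is an obstacle.

\begin{lemma}\label{lem-red}
Let $T=P_{C_m}\circ\ldots\circ P_{C_1}$, where $C_m$ is bounded, and suppose that $\inf_{y\in C_m}\|y-Ty\|>0$. If $C_1,\ldots,C_{m-1}$ are replaced by their intersections with a sufficiently large closed ball, the resulting product $T'$ has positive displacement.
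\end{lemma}

\begin{proof}
Take a ball that contains $P_{C_i}\cdots P_{C_1}(C_m)$ for every $i$. Then $T'=T$ on $C_m$. If $\|x_n-T'x_n\|\to0$, then $(x_n)$ is bounded, and by uniform continuity the points $y_n:=T'x_n\in C_m$ satisfy $\|y_n-T'y_n\|\to0$. This contradicts the hypothesis.
\end{proof}

\begin{theorem}\label{thm-pos}
If $X$ is not asymptotically Euclidean, then some product of at most $465$ projections onto bounded sets has positive displacement.
\end{theorem}

\begin{proof}
Let $M$ be given by Proposition~\ref{prop-sys}. It determines $\eta$, $W$ and $\rho$. Put $\delta:=\rho/(20M)$, and take an $(M,\delta)$-system. Let $E_1,\ldots,E_q$ be given by Lemma~\ref{lem-dec} for this $\delta$ and $\nu=1$. Define $Q':\ell^1\to Y$ by $Q'\one_n:=P_Y(a_n+b_n)$, so that $\|Q'-Q\|\leq\delta$.

Put $\xi_0(y):=e_0-y$. For $1\leq i\leq q$, let $\xi_i$ be the mapping of Proposition~\ref{prop-att}(c) with the same coefficient and the same switch as $E_i$. Since at most one of its terms is nonzero, $P_Y\xi_i(y)=Q'E_i(y)$ for $y\in K$. Let $A^i_\eps$, $B^i_\eps$ be sets showing that $\xi_i$ is attainable. By the homogeneity, translation equivariance and uniform continuity of $P_Y$,
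$$P_YP_{B^i_\eps}P_{A^i_\eps}y=y+\eps P_Y\xi_i(y)+o(\eps)$$
uniformly on $K_r$, for some $r>0$ and all $i$.

Let $S_\eps$ be the composition of these $q+1$ mappings. Each of them takes values in $Y$ and moves the points of $K_r$ by $O(\eps)$, and each $P_Y\xi_i$ is uniformly continuous on $K_r$. Hence, uniformly for $y\in K$,
$$S_\eps y=y+\eps\Big(e_0-y+Q'\sum_{i=1}^qE_i(y)\Big)+o(\eps).$$
Since $\|\sum_iE_i(y)\|_1\leq2+\delta$, we have
$$\Big\|e_0+Q'\sum_{i=1}^qE_i(y)-QW(y)\Big\|\leq(2+\delta)\delta+M\delta\leq4M\delta=\frac\rho5.$$
We may therefore fix $\eps\in(0,1)$ such that, for all $y\in K$, the point $S_\eps y$ is within $\eps\rho/4$ of
$$y':=(1-\eps)y+\eps QW(y)\in K.$$
Then $\|P_KS_\eps y-y'\|\leq2\|S_\eps y-y'\|\leq\eps\rho/2$, while $\|y'-y\|\geq\eps\rho$ by \eqref{rho}. So $\|P_KS_\eps y-y\|\geq\eps\rho/2$ on $K$. The mapping $P_KS_\eps$ is a product of $3(q+1)+1$ projections. In the factor corresponding to $\xi_0$ we have $B^0_\eps=Y$, so one of them is redundant, and $3q+3\leq465$ remain. We conclude by Lemma~\ref{lem-red}.
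\end{proof}

In $\ell^p$, the steps of this construction can be performed side by side instead of in succession.

\begin{theorem}\label{thm-lp}
Let $1<p<\infty$, $p\neq2$, and let $X$ contain an isometric copy of $\ell^p$; for example, $X$ may be any infinite-dimensional space $L^p(\mu)$. Then there are three bounded, closed, convex, nonempty sets $C_1$, $C_2$, $C_3\subseteq X$ such that
$$\inf_{x\in X}\|x-P_{C_3}P_{C_2}P_{C_1}x\|>0.$$
\end{theorem}

\begin{proof}
By Lemma~\ref{lem-red}, it suffices to find three sets in $\ell^p$, with $C_3$ bounded, such that the displacement is bounded away from zero on $C_3$. Put $\nu:=p-1$ and $J_px:=(|x_i|^\nu\operatorname{sgn}x_i)_i$. This is a positive multiple of $Jx$, so it may replace $Jx$ in \eqref{vi}. The mapping $J_p$ is uniformly continuous on bounded sets.

Scale the triple \eqref{ex} so that $\|v\|=1$, and let $a_n$, $b_n$, $e_n$ be its copies on disjoint blocks of three coordinates. With $e_n^*:=J_pe_n$, they form an $(M,0)$-system for some $M$. We have $J_p(a_n+b_n)=\kappa e_n^*$ on $Y$, where
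$$\kappa:=\langle J_p(a+b),v\rangle=\langle J_p(a+b)-J_p(a+b-v),v\rangle>0.$$
Let $2\delta>0$ be the minimum of $(s^\nu-t^\nu)(s-t)$ over all $s$, $t\in[0,1]$ with $|s-t|\geq\eta/24$. Let $E_1,\ldots,E_q$ be given by Lemma~\ref{lem-dec} for $\nu$ and $\delta$.

If $E_i$ has coefficient $\lambda$ in \eqref{elem}, let $\xi_i$ be the mapping of Proposition~\ref{prop-att}(c) with the same switch and with coefficient $|\lambda/\kappa|^{1/\nu}\operatorname{sgn}\lambda$. Put also $\xi_{q+1}(y):=\kappa^{-1/\nu}(a_0+b_0)$ and $\xi_{q+2}(y):=-y$. For $y=\sum_ny_ne_n\in K$, the functional $\psi(y):=\sum_{i=1}^{q+2}J_p\xi_i(y)$ then satisfies
$$\big(\langle\psi(y),e_n\rangle\big)_n=\sum_{i=1}^qE_i(y)+\one_0-(y_n^\nu)_n.$$
By Lemmas~\ref{lem-dec} and~\ref{lem-W},
\begin{equation}\label{force}
\langle\psi(y),QW(y)-y\rangle\geq\sum_n(W(y)_n^\nu-y_n^\nu)(W(y)_n-y_n)-\delta\geq\delta.
\end{equation}

We now work in the $\ell^p$-sum of $q+2$ copies of $\ell^p$, which is isometric to $\ell^p$, and write $\hat y:=(y,\ldots,y)$. With $A^i_\eps$, $B^i_\eps$ sets showing that $\xi_i$ is attainable, put
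$$C_1:=\prod_{i=1}^{q+2}A^i_\eps,\qquad C_2:=\prod_{i=1}^{q+2}B^i_\eps,\qquad C_3:=\{\hat y\mid y\in K\}.$$
The mappings $P_{C_1}$, $P_{C_2}$ and $J_p$ act componentwise. For $y\in K$, let $z:=P_{C_2}P_{C_1}\hat y$ and $c:=QW(y)\in K$. By \eqref{force}, we may fix $\eps$ so small that for all $y\in K$,
$$\langle J_p(z-\hat y),\hat c-\hat y\rangle=\eps^\nu\big(\langle\psi(y),c-y\rangle+o(1)\big)\geq\frac{\eps^\nu\delta}2.$$
On the other hand, $\langle J_p(z-P_{C_3}z),\hat c-P_{C_3}z\rangle\leq0$ by \eqref{vi}. All these vectors range over a bounded set, on which $J_p$ is uniformly continuous. Hence $\|P_{C_3}z-\hat y\|$ is bounded away from zero.
\end{proof}

Theorems~\ref{thm-cyc} and~\ref{thm-pos} together give the classification announced in the introduction.

\begin{theorem}\label{thm-main}
For a uniformly convex and uniformly smooth real Banach space $X$, the following are equivalent:
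\begin{enumerate}[(a)]
\item $X$ is asymptotically Euclidean;
\item for all $m\geq1$ and all closed, convex, nonempty sets $C_1,\ldots,C_m\subseteq X$, at least one of which is bounded, $P_{C_m}\circ\ldots\circ P_{C_1}$ has a fixed point;
\item for all $m\geq1$ and all bounded, closed, convex, nonempty sets $C_1,\ldots,C_m\subseteq X$,
$$\inf_{x\in X}\|x-(P_{C_m}\circ\ldots\circ P_{C_1})x\|=0.$$
\end{enumerate}
\end{theorem}

We do not know whether the case $m=3$ of (c) already implies (a).

\end{document}
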